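# THE BEST ACCURACY EXPONENT OF ONE-BIT CORRELATION MAXIMIZATION FOR MANY LARGE GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how far the choice of measurement matrix can improve correlation maximization for effectively $s$-group-sparse signals with $G$ groups of size $g$. For small $\varepsilon$, $s\ge4$ and $G\ge s/\varepsilon^2$, a Gaussian matrix needs $\Omega(\varepsilon^{-4}sg)$ rows to reach accuracy $\varepsilon$. For $G\gtrsim s/\varepsilon^2$, we construct a random matrix with
$$O\big(\varepsilon^{-3}g(s+\log(1/\eta))+\varepsilon^{-4}s\log(G/\eta)\big)$$
rows for which the unchanged program recovers any fixed signal with probability $1-\eta$. Conversely, for small $\varepsilon$, $s\ge32$, $G\ge s/\varepsilon^3$ and $g\ge\varepsilon^{-1}\log s$, every random or deterministic matrix with failure probability at most $\varepsilon^3/(sg)$ has $\Omega(\varepsilon^{-3}sg)$ rows. In dimension $d=Gg$, the two bounds match up to a constant at failure probability $1/d$ if, in addition, $g\ge\varepsilon^{-1}\log d$ and $s\ge\log d$.

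***Index Terms*—** One-bit compressed sensing, group-sparsity, correlation maximization, matrix design, lower bounds

## 1. INTRODUCTION

A device that keeps one bit of each linear measurement can still estimate the direction of a structured signal [2]. Among the cheapest decoders is the correlation maximization program of Plan and Vershynin [3], which amounts to one back-projection followed by soft thresholding. Koep, Behboodi and Mathar [1] carried it over to effectively group-sparse signals. By their Thm. 3.4, a Gaussian matrix with
$$m\gtrsim\varepsilon^{-4}\big(s\log(G/s)+sg+\log(1/\eta)\big)$$
rows gives accuracy $\varepsilon$ for a fixed signal with probability $1-\eta$. For a second-order cone program, they obtain the exponent $3$ instead of $4$.

For ordinary sparsity, projected gradient descent also attains the exponent $3$ up to logarithms [4]. Chen, Mazumdar and Yuan [5] showed that no decoder beats this exponent in uniform recovery when the rows are independent, subgaussian and satisfy a small-ball condition. Counting arguments apply to arbitrary matrices, but they stop at the metric entropy, which has order $\varepsilon^{-2}sg$ for large groups. These results leave open how much of the exponent $4$ is due to the decoder and how much to the matrix.

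We settle this for many large groups and polynomially small failure probability. The exponent $4$ is sharp for Gaussian matrices (Prop. 2.1). Appending rows that hash entire groups into buckets lowers it to $3$ (Thm. 3.1), and no matrix lowers it further (Thm. 4.1). Cor. 4.1 gives the parameter range in which the bounds meet.

Hashing into buckets goes back to sketching [6] and has been used for one-bit decoding in [7]. Our lower bound adapts two classical ideas: the use of higher harmonics in lower bounds for zonotope approximation [8], and the trace–rank inequality, as used in [9].

### Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm. The symbols $c,C,\varepsilon_0$ and the relations $\lesssim,\asymp$ involve only absolute constants, and $\varepsilon_0$ is taken sufficiently small. *Gaussian concentration* refers to the following fact [10]. An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$, and it deviates from its mean by more than $Lt$ with probability at most $2e^{-t^2/2}$.

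## 2. SIGNAL AND ACQUISITION MODEL

Let $\mathcal I$ partition $[d]$ into $G$ groups of size $g$, and denote the $j$-th block of $\mathbf x$ by $\mathbf x_j\in\mathbb R^g$. As in [1], set
$$\|\mathbf x\|_{\mathcal I,1}=\sum_j\|\mathbf x_j\|,\qquad \mathcal E_{\mathcal I,s}=\{\mathbf x\in\mathbb S^{d-1}:\|\mathbf x\|_{\mathcal I,1}\le\sqrt s\},$$
and $\operatorname{sgn}(0)=1$. Given $\mathbf A\in\mathbb R^{m\times d}$, correlation maximization forms $\mathbf v=\mathbf A^\top\operatorname{sgn}(\mathbf A\mathbf x)$ and solves
$$\underset{\mathbf z}{\text{maximize}}\ \langle\mathbf v,\mathbf z\rangle\quad\text{s.t.}\quad\|\mathbf z\|_{\mathcal I,1}\le\sqrt s,\ \|\mathbf z\|\le1.\tag{P}$$
Note that $\langle\mathbf v,\mathbf x\rangle=\|\mathbf A\mathbf x\|_1$ and $\langle\mathbf v,\mathbf w\rangle\le\|\mathbf A\mathbf w\|_1$ for all $\mathbf w$. If $\mathbf v_j\ne\mathbf0$, the $j$-th block of every maximizer is a nonnegative multiple of $\mathbf v_j$.

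**Definition 2.1** (Recovery)**.** *The matrix $\mathbf A$ $\varepsilon$-recovers $\mathbf x\neq\mathbf0$ if every maximizer $\hat{\mathbf x}$ of Prob. (P) is nonzero and $\big\|\hat{\mathbf x}/\|\hat{\mathbf x}\|-\mathbf x/\|\mathbf x\|\big\|\le\varepsilon$.*

**Lemma 2.1.** *If $\mathbf A$ $\varepsilon$-recovers $\mathbf x$, then $\mathbf0\ne\mathbf v=\mu\mathbf z+\lambda\mathbf u$, where $\lambda,\mu\ge0$, $\|\mathbf z\|=\|\mathbf x\|$, $\|\mathbf z-\mathbf x\|\le\varepsilon\|\mathbf x\|$ and $\|\mathbf u_j\|\le1$ for all $j$. Moreover, whenever $\mathbf x_j\ne\mathbf0$,*
$$\langle\mathbf u_j,\mathbf x_j\rangle\ge\|\mathbf x_j\|-2\|\mathbf z_j-\mathbf x_j\|,\tag{1}$$
$$\|\mathbf x_j\|\,\|\mathbf v_j^\perp\|\le(\lambda+\mu\|\mathbf x_j\|)\,\|\mathbf z_j-\mathbf x_j\|,\tag{2}$$
*where $\perp$ denotes the component orthogonal to $\mathbf x_j$.*

*Proof.* We have $\mathbf v\ne\mathbf0$ because $\mathbf0$ is not a maximizer. Rescale a maximizer to obtain $\mathbf z$. The KKT conditions give the representation, with $\mathbf z_j=\|\mathbf z_j\|\mathbf u_j$. Thus $\langle\mathbf u_j,\mathbf z_j\rangle=\|\mathbf z_j\|$, which implies (1). For (2), use $\|\mathbf z_j^\perp\|\le\|\mathbf z_j-\mathbf x_j\|$ and
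$$\|\mathbf x_j\|\|\mathbf u_j^\perp\|=\|\mathbf u_j\|\operatorname{dist}(\mathbf x_j,\mathbb R\mathbf u_j)\le\|\mathbf z_j-\mathbf x_j\|.\qquad\square$$

We also need a standard description of Gaussian back-projections (cf. [11]).

**Lemma 2.2.** *Let $\boldsymbol\phi_1,\dots,\boldsymbol\phi_n$ be independent standard Gaussian vectors, let $\mathbf w$ be a unit vector, and set $\sigma^2=\pi/(2n)$. Then*
$$\frac{\sqrt{\pi/2}}{n}\sum_r\operatorname{sgn}(\langle\boldsymbol\phi_r,\mathbf w\rangle)\boldsymbol\phi_r=(1+\zeta)\mathbf w+\sigma\boldsymbol\gamma,$$
*where $\boldsymbol\gamma$ is standard Gaussian and $\mathbb P(|\zeta|>2\sigma t)\le4e^{-t^2/2}$.*

*Proof.* The component orthogonal to $\mathbf w$ is $\sigma$ times a standard Gaussian vector in $\mathbf w^\perp$. Complete that vector to $\boldsymbol\gamma$ with an independent normal variable. The component along $\mathbf w$ has mean $1$ and is a $\sigma$-Lipschitz function of the $\langle\boldsymbol\phi_r,\mathbf w\rangle$, so Gaussian concentration applies. ☐

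**Proposition 2.1.** *Let $s\ge4$, $\varepsilon\le\varepsilon_0$ and $G\ge s/\varepsilon^2$. There is an $\mathbf x\in\mathcal E_{\mathcal I,s}$ that a standard Gaussian matrix with $m\le c\varepsilon^{-4}sg$ rows $\varepsilon$-recovers with probability at most $1/2$.*

*Proof.* Give $k=\lfloor s/(400\varepsilon^2)\rfloor$ groups the norm $X=10\varepsilon/\sqrt k$, and put the remaining energy in one further group. Then $\|\mathbf x\|_{\mathcal I,1}\le1+\sqrt s/2\le\sqrt s$. Apply Lem. 2.2 with $n=m$. With probability at least $0.9$ we have $|1+\zeta|\le10$, and $10X\le\sigma\sqrt g/4$ if $c$ is small.

Independently for each of the $k$ groups, the Paley–Zygmund inequality shows that $\|\boldsymbol\gamma_j\|\ge\sqrt g/2$ and $\langle\boldsymbol\gamma_j,\mathbf x_j\rangle\le0$ hold with probability at least $3/32$. Since $k$ is large, at least $k/16$ groups have this property with probability at least $0.9$. In each of them, $\mathbf v_j$ lies within $30^\circ$ of $\boldsymbol\gamma_j$, hence at least $60^\circ$ from $\mathbf x_j$. The error is then at least $\sqrt{k/16}\,X\sin60^\circ>\varepsilon$. ☐

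## 3. RECOVERY WITH A HASHED MATRIX

Gaussian matrices fail because noise destroys the directions of small blocks. We add to each block of $\mathbf v$ a vector of almost fixed length that usually points in the right direction. This raises all block norms by about the same amount, and Prob. (P) is insensitive to such a shift when there are enough groups.

Throughout this section, $s\ge1$, $\varepsilon,\eta\in(0,1/2)$ and $G\ge s/\varepsilon^2$. Fix $\mathbf x\in\mathcal E_{\mathcal I,s}$ and write $\mathbf x_j=X_j\mathbf w_j$ with $X_j\ge0$ and $\|\mathbf w_j\|=1$. Set $\tau=\varepsilon^2/\sqrt s$.

### 3.1. A Deterministic Criterion

**Lemma 3.1.** *Suppose that all blocks of $\mathbf v$ are nonzero, and that $\|\mathbf v_j\|=\Lambda+X_j+e_j+e_j'$ with $\Lambda\ge0$, $\|\mathbf e\|\lesssim\varepsilon$ and $\|\mathbf e'\|_\infty\lesssim\tau$. Suppose also that*
$$\sum_jX_j^2\,\big\|\mathbf v_j/\|\mathbf v_j\|-\mathbf w_j\big\|^2\lesssim\varepsilon^2.\tag{3}$$
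*Then every maximizer of Prob. (P) satisfies $\|\hat{\mathbf x}-\mathbf x\|\lesssim\varepsilon$.*

*Proof.* We have $\hat{\mathbf x}_j=Z_j\mathbf v_j/\|\mathbf v_j\|$, where $\mathbf Z\ge\mathbf0$ maximizes $\sum_jZ_j\|\mathbf v_j\|$ subject to $\|\mathbf Z\|_1\le\sqrt s$ and $\|\mathbf Z\|\le1$. Let $\mathbf Z^0=(1-3s/G)\mathbf X+t\mathbf1$, with $t\in[0,\sqrt s/G]$ chosen so that $\|\mathbf Z^0\|_1=\sqrt s$. Then
$$\|\mathbf Z^0\|^2\le(1-3s/G)^2+3s/G\le1,\qquad\langle\mathbf X,\mathbf Z^0\rangle\ge1-3\varepsilon^2.$$
So $\mathbf Z^0$ is feasible and $\|\mathbf Z^0-\mathbf X\|\lesssim\varepsilon$. Since $\Lambda\|\mathbf Z\|_1\le\Lambda\|\mathbf Z^0\|_1$, optimality of $\mathbf Z$ gives
$$\tfrac12\|\mathbf Z-\mathbf X\|^2\le1-\langle\mathbf X,\mathbf Z\rangle\le3\varepsilon^2+\|\mathbf e\|\|\mathbf Z-\mathbf Z^0\|+2\sqrt s\|\mathbf e'\|_\infty.$$
Hence $\|\mathbf Z-\mathbf X\|\lesssim\varepsilon$, and (3) completes the proof. ☐

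### 3.2. The Construction

Set
$$B=\lceil\varepsilon^{-2}(s+\log(2/\eta))\rceil,\qquad\lambda=B^{-1/2},\qquad n=\Big\lceil\max\Big\{\frac g\varepsilon,\frac{s\log(G/\eta)}{\varepsilon^4B}\Big\}\Big\rceil.$$
Draw a uniformly random map $h:[G]\to[B]$. Given $h$, the matrix $\mathbf A$ has $2Bn$ independent rows:

- $Bn$ rows are standard Gaussian.
- Each bucket $b\in[B]$ has $n$ rows. Such a row equals $\sqrt B\boldsymbol\phi$ on every group $j$ with $h(j)=b$ and vanishes elsewhere. Here $\boldsymbol\phi\in\mathbb R^g$ is standard Gaussian, conditioned on $\phi_1\ge0$, and is drawn afresh for each row.

Let $\boldsymbol\omega_b$ be the direction of $\sum_{h(j)=b}\mathbf x_j$, or the first basis vector if this sum vanishes. In both cases, $\boldsymbol\phi$ times the observed sign has the law of $\operatorname{sgn}(\langle\boldsymbol\phi',\boldsymbol\omega_b\rangle)\boldsymbol\phi'$ with $\boldsymbol\phi'$ standard Gaussian. The conditioning matters only when the sum vanishes. Put $\theta_j=\|\boldsymbol\omega_{h(j)}-\mathbf w_j\|$.

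**Lemma 3.2.** *With probability at least $1-\eta/2$, we have $\sum_j\min(\lambda,X_j)^2\theta_j^2\lesssim\varepsilon^2$.*

*Proof.* Let $I_j$ be the sum of the $X_i$ over $i\ne j$ with $h(i)=h(j)$. For $X_j>0$ we have $\theta_j\le2\min(1,I_j/X_j)$. Define
$$Y_j=\min(1,X_j/\lambda),\qquad L_b=\sum_{h(j)=b}Y_j,\qquad Q_b=\sum_{h(j)=b}\min(Y_j,L_b-Y_j)^2.$$
The sum in the lemma is at most $4\lambda^2\sum_bQ_b$. Moreover, $Q_b\le L_b$, and $Q_b$ is at most the sum of $Y_iY_j$ over ordered pairs $i\ne j$ in bucket $b$. Since $\sum_jY_j\le\sqrt{sB}\le B$,
$$\mathbb Ee^{Q_b}\le1+\mathbb E\,Q_be^{L_b}\le1+\sum_{i\ne j}\frac{e^2Y_iY_j}{B^2}\prod_l\Big(1+\frac{2Y_l}B\Big)\le1+\frac{e^4s}B.$$

The indicators $\mathbb 1_{\{h(j)=b\}}$ are negatively associated [12]. That is, nonnegative increasing functions of disjoint subfamilies satisfy $\mathbb E\prod_bf_b\le\prod_b\mathbb Ef_b$. Each $Q_b$ is increasing in the indicators of bucket $b$. Markov's inequality therefore gives $\sum_bQ_b\le e^4s+\log(2/\eta)$ with probability at least $1-\eta/2$. The choice of $\lambda$ yields the claim. ☐

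**Theorem 3.1.** *Let $s\ge1$, $\varepsilon,\eta\in(0,1/2)$ and $G\ge Cs/\varepsilon^2$. There is a random matrix with*
$$m\lesssim\varepsilon^{-3}g\big(s+\log(1/\eta)\big)+\varepsilon^{-4}s\log(G/\eta)$$
*rows that $\varepsilon$-recovers each fixed $\mathbf x\in\mathcal E_{\mathcal I,s}$ with probability at least $1-\eta$.*

*Proof.* We show that the matrix above gives $\|\hat{\mathbf x}-\mathbf x\|\lesssim\varepsilon$. Normalization at most doubles this error, so dividing $\varepsilon$ by a constant then proves the theorem.

Condition on a map $h$ that satisfies the conclusion of Lem. 3.2. Rescale $\mathbf v$ by $\sqrt{\pi/2}/(Bn)$, and put $\sigma^2=\pi/(2Bn)$ and $\nu^2=2\sigma^2g$. Our parameters satisfy
$$\nu^2\le\pi\varepsilon\lambda^2,\qquad\sigma\sqrt{\log(G/\eta)}\lesssim\tau,\qquad\sum_j\min(\lambda,X_j)^2\le\lambda\sqrt s\le\varepsilon.\tag{4}$$
Applying Lem. 2.2 to the Gaussian rows and to each bucket gives
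$$\mathbf v_j=\bar{\mathbf v}_j+\sqrt2\sigma\boldsymbol\gamma_j+\zeta\mathbf x_j+\zeta_{h(j)}\boldsymbol\omega_{h(j)},\qquad\bar{\mathbf v}_j=\mathbf x_j+\lambda\boldsymbol\omega_{h(j)}.$$
Here each $\boldsymbol\gamma_j$ is standard Gaussian, and $\zeta$ and the $\zeta_b$ obey the tail bound of Lem. 2.2. All blocks are nonzero almost surely. By Gaussian concentration and a union bound, the following hold for all $j$ with probability at least $1-\eta/2$:
$$\|\mathbf v_j\|=\sqrt{\|\bar{\mathbf v}_j\|^2+\nu^2}+O(\tau),\qquad\|\mathbf v_j-\bar{\mathbf v}_j\|\le\nu+O(\tau).\tag{5}$$

*Block norms.* The norm $\|\bar{\mathbf v}_j\|$ differs from $\lambda+X_j$ by at most $\min(\lambda,X_j)\theta_j$. The function $f(r)=\sqrt{r^2+\nu^2}-r$ satisfies $0\le f(r)\le\nu^2/(2r)$ and $|f'(r)|\le\nu^2/(2r^2)$. Hence
$$|f(\lambda+X_j)-f(\lambda)|\le\min(\lambda,X_j)\,\nu^2/\lambda^2.$$
With $\Lambda=\sqrt{\lambda^2+\nu^2}$, we obtain $\|\mathbf v_j\|=\Lambda+X_j+e_j+O(\tau)$, where
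$$|e_j|\le\min(\lambda,X_j)(\theta_j+\nu^2/\lambda^2).$$
Lem. 3.2 and (4) give $\|\mathbf e\|\lesssim\varepsilon$.

*Block directions.* By (5), $\|\mathbf v_j-(\lambda+X_j)\mathbf w_j\|\le\lambda\theta_j+\nu+O(\tau)$. Since unit vectors are at most $2$ apart,
$$X_j\big\|\mathbf v_j/\|\mathbf v_j\|-\mathbf w_j\big\|\lesssim\min(\lambda,X_j)(\theta_j+\nu/\lambda)+\min(\tau,X_j).$$
Squaring and summing gives (3), by Lem. 3.2, (4) and $\sum_j\min(\tau,X_j)^2\le\tau\sqrt s=\varepsilon^2$. Now apply Lem. 3.1. ☐

*Remark 3.1.* Like [1, Thm. 3.4], this guarantee is nonuniform. The gain comes from the size of the groups. The noise in the norm of a block has order $\sigma$, although the noise vector has length of order $\sigma\sqrt g$. For $g=1$, the theorem gives no improvement.

## 4. A LOWER BOUND FOR ARBITRARY MATRICES

Throughout this section, assume
$$s\ge32,\qquad\varepsilon\le\varepsilon_0,\qquad G\ge s/\varepsilon^3,\qquad g\ge\varepsilon^{-1}\log s,\tag{6}$$
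and set $m_\star=\varepsilon^{-3}sg$. Let $\mathbf A$ be any random $m\times d$ matrix that $\varepsilon$-recovers each fixed signal in $\mathcal E_{\mathcal I,s}$ with probability at least $1-1/m_\star$. Put
$$q=\lfloor s/32\rfloor,\qquad N=\lfloor1/(10\varepsilon)\rfloor,\qquad G_0=\lceil s/\varepsilon^3\rceil.$$
Then $m_\star\asymp qgN^3\asymp G_0g$ and $N\le g$.

We use signals with three levels of block norms. Successful recovery limits the angular error of $\mathbf v$ on the middle level. We show that too few rows force a larger error there.

### 4.1. Test Signals

Let $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_{G_0}\in\mathbb R^g$ be independent standard Gaussian vectors. Call $\boldsymbol\gamma$ *regular* if $0.9\sqrt g\le\|\boldsymbol\gamma_j\|\le1.1\sqrt g$ for all $j$. By (6), this fails with probability at most $2G_0e^{-cg}\le m_\star^{-2}$.

Independently, draw uniformly random disjoint sets $S_0,S_1,S_2\subset[G_0]$ of prescribed sizes
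$$|S_0|\in\{q,q+1\},\qquad|S_1|\in\{qN,qN+1\},\qquad|S_2|=qN^2.$$
We call each of the four choices of sizes a *profile*, and the largest one the *full profile*. Set $t_j=N^{-l}$ for $j\in S_l$ and $t_j=0$ otherwise, and let $\mathbf x_j=t_j\boldsymbol\gamma_j$. For regular $\boldsymbol\gamma$, we have
$$\|\mathbf x\|_{\mathcal I,1}/\|\mathbf x\|\le3.8\sqrt{|S_0|}\le\sqrt s.$$
For $2\le j\le G_0$, we also use the *pair signal* whose only nonzero blocks are $\boldsymbol\gamma_1$ and $\boldsymbol\gamma_j$.

Call an outcome *bad* if $\boldsymbol\gamma$ is irregular or the signal is not $\varepsilon$-recovered. Note that $G_0/m_\star\le2/g$. Apply Markov's inequality to the sum of the conditional failure probabilities over the profiles, and to the corresponding sum over the pair signals. This lets us fix a realization of $\mathbf A$ for which bad outcomes have probability $O(1/m_\star)$ in every profile and at most $1/10$ for every pair signal. From now on, only the signal is random.

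Let $\mathbf a_{rj}$ be the $j$-th block of row $r$, and define
$$\alpha_{rj}=\|\mathbf a_{rj}\|,\qquad\sigma_r^2=\sum_jt_j^2\alpha_{rj}^2,\qquad\tilde\sigma_r^2=\sum_{j\in S_2}t_j^2\alpha_{rj}^2.$$
With expectations taken in the full profile, put
$$H=\mathbb E\sum_r\sigma_r,\qquad\tilde H=\mathbb E\sum_r\tilde\sigma_r,\qquad W=\tilde H+H/N.$$
Terms of the form $0/0$ are omitted below.

**Lemma 4.1.** *We have $W>0$, and in every profile*
$$\mathbb E\sum_{j\in S_0}\|\mathbf v_j\|^2\lesssim\frac{N^2W^2}{qg},\qquad\mathbb E\sum_{j\in S_1}\|\mathbf v_j\|^2\lesssim\frac{NW^2}{qg},\qquad\mathbb E\sum_{j\in S_1}\|\mathbf x_j\|^2\|\mathbf v_j^\perp\|^2\lesssim\frac{W^2}{qN^2}.$$

*Proof. Column sizes.* Let $n_j=\sum_r\alpha_{rj}$ and $\bar n=\max_{j\le G_0}n_j$. Consider a pair signal supported on groups $i$ and $j$, in either order. On good outcomes, Lem. 2.1 gives
$$\langle\mathbf v_i,\mathbf x_i\rangle\ge\tfrac12(\mu g+\lambda\sqrt g)>0,\qquad\|\mathbf A\mathbf x\|_1\le\tfrac52(\mu g+\lambda\sqrt g).$$
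Hence $n_i>0$, and $\|\mathbf A\mathbf x\|_1\le5\sum_r|\langle\mathbf a_{ri},\boldsymbol\gamma_i\rangle|$ on these outcomes. By the Paley–Zygmund inequality, the left side exceeds $n_j/3$ with probability at least $1/(2\pi)$. By Markov's inequality, the right side exceeds $80n_i$ with probability at most $1/20$. Since $1/(2\pi)>1/10+1/20$, we get $n_j\le240n_i$. Thus $n_j\asymp\bar n>0$ for all $j\le G_0$.

*Second moments.* Both $\sum_r\sigma_r$ and $\sum_r\tilde\sigma_r$ have the form
$$\Phi=\sum_r\Big(\sum_lc_l^2\alpha_{r\rho(l)}^2\Big)^{1/2},$$
with fixed $c_1\ge\dots\ge c_{G_0}\ge0$ and a uniformly random permutation $\rho$. The triangle inequality gives $\Phi\ge(\sum_lc_l^2n_{\rho(l)}^2)^{1/2}\gtrsim\bar n\|\mathbf c\|$. In particular,
$$0<\bar n\lesssim H/\sqrt q\le NW/\sqrt q.\tag{7}$$
Exchanging $\rho(l)$ with a later entry changes $\Phi$ by at most $4c_l\bar n$. The martingale that reveals $\rho(1),\rho(2),\dots$ therefore gives $\operatorname{Var}\Phi\le16\bar n^2\|\mathbf c\|^2$. Hence $\mathbb E\Phi^2\lesssim(\mathbb E\Phi)^2$.

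Let $Y=\|\mathbf A\mathbf x_{S_2}\|_1+\|\mathbf A\mathbf x\|_1/N$, where $\mathbf x_S$ is the restriction of $\mathbf x$ to the groups in $S$. Given the sets, the $L^2$-norm of $Y$ is at most $\sum_r(\tilde\sigma_r+\sigma_r/N)$. This bound does not increase when groups are deleted. Thus $\mathbb EY^2\lesssim W^2$ in every profile.

*Good outcomes.* Here $\|\mathbf x\|\le2\sqrt{qg}$. With the notation of Lem. 2.1, (1) and the Cauchy–Schwarz inequality give
$$\langle\mathbf u,\mathbf x_{S_l}\rangle\ge0.9q\sqrt g-2\sqrt{qN^2}\,\varepsilon\|\mathbf x\|\ge q\sqrt g/2\qquad(l=0,1,2).$$
Also $\langle\mathbf z,\mathbf x\rangle\ge qg/2$, and $\langle\mathbf z,\mathbf x_{S_2}\rangle\ge0$ because $\|\mathbf x_{S_2}\|\ge\varepsilon\|\mathbf x\|$. Testing $\mathbf v$ against $\mathbf x_{S_2}$ and against $\mathbf x$ yields
$$\lambda+\mu\sqrt g/N\lesssim Y/(q\sqrt g).$$
We also have $\|\mathbf v_j\|\le\lambda+\mu\|\mathbf z_j\|$, $\|\mathbf z\|^2\lesssim qg$ and $\|\mathbf z_{S_1}\|^2\lesssim qg/N$. Together with (2), these estimates bound the three sums in the lemma by constant multiples of
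$$\frac{N^2Y^2}{qg},\qquad\frac{NY^2}{qg},\qquad\frac{Y^2}{qN^2},$$
respectively.

*Bad outcomes.* We always have $\|\mathbf v_j\|\le\bar n$. By (7), bad outcomes contribute $O(qN\bar n^2/m_\star)=O(W^2/(qg))$ to the first two expectations. Next,
$$\mathbb E\,\|\mathbf x_{S_1}\|^2\mathbb 1_{\rm bad}\lesssim qg/(Nm_\star).$$
This is immediate on regular outcomes and follows from the Cauchy–Schwarz inequality on irregular ones. The contribution to the third expectation is thus $O(\bar n^2/N^4)=O(W^2/(qN^2))$. ☐

### 4.2. Two Sources of Angular Error

Given the sets, define
$$p_{rj}=\frac{t_j^2\alpha_{rj}^2}{\sigma_r^2},\qquad\mathbf M_{ji}=t_jt_i\sum_r\frac{\mathbf a_{rj}\mathbf a_{ri}^\top}{\sigma_r}.$$
Note that $\operatorname{tr}\mathbf M_{jj}=\sum_r\sigma_rp_{rj}$. In the next lemma, (9) bounds the interference between groups, and (10) bounds the quantization error within a group.

**Lemma 4.2.** *In every profile,*
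$$\mathbb E\sum_{i\in S_0}\|\mathbf M_{ii}\|_F^2\lesssim\frac{N^2W^2}{qg},\qquad\mathbb E\sum_{j\in S_1}\operatorname{tr}\mathbf M_{jj}\lesssim W,\tag{8}$$
$$\mathbb E\sum_{j\in S_1}\sum_{i\in S_0}\|\mathbf M_{ji}\|_F^2\lesssim NW^2/m_\star,\tag{9}$$
$$\mathbb E\sum_{j\in S_1}\sum_r\sigma_r^2p_{rj}^4\lesssim NW^2/m_\star.\tag{10}$$

*Proof.* Fix the sets and write $\mathbb E_\gamma$ for the remaining expectation. The function $F(\boldsymbol\gamma)=\|\mathbf A\mathbf x\|_1$ is Lipschitz, and $\nabla_{\boldsymbol\gamma_j}F=t_j\mathbf v_j$ almost everywhere. A computation for each row gives
$$\mathbb E_\gamma\,t_j\mathbf v_j\boldsymbol\gamma_j^\top=\sqrt{2/\pi}\,\mathbf M_{jj},\qquad\mathbb E_\gamma\,F\boldsymbol\gamma_j\boldsymbol\gamma_i^\top=\sqrt{2/\pi}\,\mathbf M_{ji}\quad(i\ne j).$$
Bessel's inequality gives $\|\mathbf M_{jj}\|_F^2\lesssim t_j^2\,\mathbb E_\gamma\|\mathbf v_j\|^2$. With Lem. 4.1, this proves the first part of (8), as well as
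$$\mathbb E\sum_{j\in S_1}(\operatorname{tr}\mathbf M_{jj})^2\le g\,\mathbb E\sum_{j\in S_1}\|\mathbf M_{jj}\|_F^2\lesssim\frac{W^2}{qN}.\tag{11}$$
The second part of (8) follows by the Cauchy–Schwarz inequality.

Let $R_j$ be the orthogonal projection in $L^2(\boldsymbol\gamma)$ that averages over rotations of $\boldsymbol\gamma_j$, and set $V_j=\mathbb E_\gamma(F-R_jF)^2$. The Poincaré inequality states that $(g-1)\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ on $\mathbb S^{g-1}$. Applying it on each sphere centered at the origin gives
$$\mathbb E\sum_{j\in S_1}V_j\le\frac1{g-1}\,\mathbb E\sum_{j\in S_1}\|\mathbf x_j\|^2\|\mathbf v_j^\perp\|^2\lesssim\frac{NW^2}{m_\star}.\tag{12}$$
The entries of the matrices $\boldsymbol\gamma_j\boldsymbol\gamma_i^\top$ with $i\ne j$ are orthonormal and are annihilated by $R_j$. Hence $V_j\ge(2/\pi)\sum_{i\ne j}\|\mathbf M_{ji}\|_F^2$, which proves (9).

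For (10), let $\psi(t)=(t^4-6t^2+3)/\sqrt{24}$. Jointly Gaussian standard normal variables $\xi,\xi'$ with correlation $\varrho$ satisfy
$$\mathbb E\,\psi(\xi)\psi(\xi')=\varrho^4,\qquad\mathbb E\,|\xi|\psi(\xi')=-\varrho^4/\sqrt{12\pi}.$$
Put $\mathbf e_r=\mathbf a_{rj}/\alpha_{rj}$. The projection of $F$ onto the span of the functions $\psi(\langle\mathbf e,\boldsymbol\gamma_j\rangle)$, $\mathbf e\in\mathbb S^{g-1}$, is therefore $-f/\sqrt{12\pi}$, where
$$f=\sum_r\sigma_rp_{rj}^2\,\psi(\langle\mathbf e_r,\boldsymbol\gamma_j\rangle).$$
This span is rotation invariant, so $12\pi V_j\ge\mathbb E_\gamma f^2-\mathbb E_\gamma fR_jf$. All cross terms in $\mathbb E_\gamma f^2$ are nonnegative, so $\mathbb E_\gamma f^2\ge\sum_r\sigma_r^2p_{rj}^4$. A coordinate of a uniformly random unit vector has fourth moment $3/(g(g+2))$, whence
$$\mathbb E_\gamma fR_jf=\frac3{g(g+2)}\Big(\sum_r\sigma_rp_{rj}^2\Big)^2\le\frac3{g^2}(\operatorname{tr}\mathbf M_{jj})^2.$$
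Now (10) follows from (11), (12) and $g\ge N$. ☐

We will bound the interference from below by a rank argument. The normalization $\sigma_r$ depends on both interacting groups, so the relevant matrix need not have rank at most $m$. The next lemma removes this obstacle.

**Lemma 4.3.** *Let $P\subset[G]$ and $\beta_1,\dots,\beta_m\ge0$. Define the block matrix $\mathbf K=(\mathbf K_{ji})_{j,i\in P}$ and the number $T$ by*
$$\mathbf K_{ji}=\sum_r\frac{\mathbf a_{rj}\mathbf a_{ri}^\top}{\sqrt{\beta_r^2+\alpha_{ri}^2+\alpha_{rj}^2/N^2}},\qquad T=\sum_{j\in P}\sum_r\frac{\alpha_{rj}^2}{\sqrt{\beta_r^2+\alpha_{rj}^2/N^2}}.$$
*For $2/N\le\delta\le1/2$, we have $\operatorname{tr}\mathbf K\le C\delta^{-1}\sqrt m\,\|\mathbf K\|_F+\sqrt\delta\,T$.*

*Proof.* The functions $\varphi_b(t)=\pi^{-1/4}e^{-bt^2}$ satisfy $\langle\varphi_b,\varphi_{b'}\rangle=(b+b')^{-1/2}$ in $L^2(\mathbb R)$. Set
$$b_{ri}=\beta_r^2/2+\alpha_{ri}^2/N^2,\qquad b'_{ri}=\beta_r^2/2+\alpha_{ri}^2.$$
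Omitting terms with $\alpha_{ri}=0$, define operators from $\mathbb R^{g|P|}$ to $L^2(\mathbb R)^m$ by
$$(\mathbf U\mathbf w)_r=\sum_i\langle\mathbf a_{ri},\mathbf w_i\rangle\varphi_{b_{ri}},\qquad(\mathbf U'\mathbf w)_r=\sum_i\langle\mathbf a_{ri},\mathbf w_i\rangle\varphi_{b'_{ri}}.$$
Then $\mathbf K=\mathbf U^*\mathbf U'$ and $\|\mathbf U\|_F^2\le T$. Obtain $\mathbf U''$ from $\mathbf U'$ as follows.

- If $\alpha_{ri}>\beta_r/\delta$, replace $\varphi_{b'_{ri}}$ by zero. Its squared norm is $\sqrt{b_{ri}/b'_{ri}}\,\|\varphi_{b_{ri}}\|^2\le\delta\|\varphi_{b_{ri}}\|^2$.
- Otherwise, round $b'_{ri}$ up to the nearest number $b''$ of the form $(1+\delta)^l\beta_r^2/2$ with $l$ an integer. Only $O(\delta^{-2})$ such values occur in each row. Since $0\le\varphi_{b''}\le\varphi_{b'_{ri}}$, the squared error is at most $\|\varphi_{b'_{ri}}\|^2-\|\varphi_{b''}\|^2\le\delta\|\varphi_{b_{ri}}\|^2$.

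Thus $\operatorname{rank}\mathbf U''\lesssim m/\delta^2$ and $\|\mathbf U'-\mathbf U''\|_F^2\le\delta T$. Let $\boldsymbol\Pi$ be the orthogonal projection onto $(\ker\mathbf U'')^\perp$. Then
$$\operatorname{tr}\mathbf K=\operatorname{tr}(\mathbf K\boldsymbol\Pi)+\operatorname{tr}\big(\mathbf U^*(\mathbf U'-\mathbf U'')(\mathbf I-\boldsymbol\Pi)\big).$$
Applying the Cauchy–Schwarz inequality to both terms gives the claim. ☐

### 4.3. The Number of Measurements

**Theorem 4.1.** *Assume (6). If a random or deterministic $m\times d$ matrix $\varepsilon$-recovers each fixed $\mathbf x\in\mathcal E_{\mathcal I,s}$ with probability at least $1-\varepsilon^3/(sg)$, then $m\gtrsim\varepsilon^{-3}sg$.*

*Proof.* Suppose that $m\le cm_\star$ for a small constant $c$.

*Step 1: $W\lesssim H/N$.* Work in the full profile. Split $\tilde\sigma_r^2=\kappa_r+\bar\kappa_r$, where $\kappa_r$ collects the terms with $\alpha_{rj}/N>\sigma_r$.

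Exchange a uniformly chosen $j\in S_2$ with a uniformly chosen member of $S_1$. This preserves the law of the sets and makes $j$ a uniformly chosen member of $S_1$. Mark the new quantities by an asterisk, and put $a_r=\alpha_{rj}/N$. Since $(\sigma_r^*)^2\le\sigma_r^2+a_r^2$, we have
$$a_r^2\le8(\sigma_r^*)^2(p_{rj}^*)^4\quad\text{if }a_r>\sigma_r,\qquad a_r^2/\sigma_r\le\sqrt2\,\sigma_r^*p_{rj}^*\quad\text{if }a_r\le\sigma_r.$$
Group $j$ contributes $a_r^2/N^2$ to $\tilde\sigma_r^2$, and $|S_2|/|S_1|\le N$. Therefore (10) and (8) give
$$\mathbb E\sum_r\kappa_r\lesssim W^2/m_\star,\qquad\mathbb E\sum_r\bar\kappa_r/\sigma_r\lesssim W/N.$$
By the Cauchy–Schwarz inequality,
$$\tilde H\le\Big(m\,\mathbb E\sum_r\kappa_r\Big)^{1/2}+\Big(H\,\mathbb E\sum_r\frac{\bar\kappa_r}{\sigma_r}\Big)^{1/2}\lesssim\sqrt c\,W+\sqrt{WH/N}.$$
Since $W=\tilde H+H/N$, this implies $W\lesssim H/N$ for small $c$.

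*Step 2: The top level carries most of the trace.* In the full profile, $H=\mathbb E\sum_j\operatorname{tr}\mathbf M_{jj}$. The set $S_1$ contributes $O(W)$ by (8), and $S_2$ contributes at most $\tilde H\le W$. Since $N$ is large, Step 1 gives
$$\mathbb E\sum_{i\in S_0}\operatorname{tr}\mathbf M_{ii}\ge H/2\gtrsim NW.\tag{13}$$

*Step 3: Interference.* Draw the sets in the smallest profile. Let $\beta_r$ be the resulting value of $\sigma_r$, and let $P\subset[G_0]$ consist of the unused groups. Its size is deterministic and at least $G_0/2$. Form $\mathbf K$ and $T$ as in Lem. 4.3.

Adding a uniformly chosen $j\in P$ to $S_1$ gives another profile. By (8),
$$\mathbb ET/|P|\lesssim NW/q.$$
If we instead add a uniformly chosen $i\in P$ to $S_0$, then $\mathbf 0\preceq\mathbf K_{ii}\preceq\mathbf M_{ii}$. So (8) also gives
$$\frac1{|P|^2}\,\mathbb E\sum_{i\in P}\|\mathbf K_{ii}\|_F^2\lesssim\frac{N^2W^2}{q^2g|P|}\lesssim\frac{N^2W^2}{q^2m_\star}.$$
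Finally, adding a uniformly chosen pair $i\ne j$ to $S_0$ and $S_1$, respectively, gives the full profile. There we have $\mathbf K_{ji}=N\mathbf M_{ji}$ and $\operatorname{tr}\mathbf M_{ii}\le\sqrt2\operatorname{tr}\mathbf K_{ii}$. Hence (9), the previous display and (13) yield
$$\frac{\mathbb E\|\mathbf K\|_F^2}{|P|^2}\lesssim\frac{N^2W^2}{q^2m_\star},\qquad\frac{\mathbb E\operatorname{tr}\mathbf K}{|P|}\gtrsim\frac{NW}q.$$
Taking expectations in Lem. 4.3 and dividing by $|P|NW/q$, we obtain
$$1\lesssim\delta^{-1}\sqrt c+\sqrt\delta.$$
Choose $\delta$ small, and then $c$ and $\varepsilon_0$ small in terms of $\delta$. This gives a contradiction. ☐

**Corollary 4.1.** *Assume (6) and $g\ge\varepsilon^{-1}\log d$. Let $m_{\rm opt}$ be the least number of rows of a random matrix that $\varepsilon$-recovers each fixed $\mathbf x\in\mathcal E_{\mathcal I,s}$ with probability at least $1-1/d$. Then*
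$$\varepsilon^{-3}sg\lesssim m_{\rm opt}\lesssim\varepsilon^{-3}(s+\log d)g.$$
*In particular, $m_{\rm opt}\asymp\varepsilon^{-3}sg$ if $s\ge\log d$.*

*Proof.* Thm. 4.1 applies because $d\ge m_\star$. For the upper bound, use Thm. 3.1 with $\eta=1/d$ and note that $\log(Gd)\le2\varepsilon g$. ☐

*Remark 4.1.* Thm. 4.1 assumes no independence, normalization or isometry property of the rows. It covers in particular every deterministic matrix for which Prob. (P) succeeds uniformly on $\mathcal E_{\mathcal I,s}$. We do not claim that the bound is attained in that uniform setting.

## 5. CONCLUSION

For many large groups, we determined how far matrix design can improve the correlation maximization guarantee of [1]. In the range of Cor. 4.1 with $s\ge\log d$, the best matrix needs $\Theta(\varepsilon^{-3}sg)$ sign measurements, whereas a Gaussian matrix needs $\Omega(\varepsilon^{-4}sg)$. Our results do not determine the best exponent for small groups, for constant failure probability, or for uniform recovery.
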